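# Asymmetric Minwise Hashing by Rejection: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Li showed that sets of size at most $M$ admit an asymmetric hash under which a record and a query with overlap $a$ collide with probability exactly $a/(2M-a)$. Hashing takes time linear in the size of the set, whatever $M$ is, and the scheme yields sublinear approximate search for binary inner products. Their argument pads the sets, rewrites the padding as a weight, and invokes consistent weighted sampling. We prove the same theorem in the same model (ideal random numbers and unit-cost real arithmetic) with one elementary integral and no outside result. We also give a short analytic proof that the search exponent is strictly smaller than that of signed random projections, for all thresholds $0<S_0<M$ and approximation ratios $0<c<1$.

## 1 Introduction

In record matching and plagiarism detection, one wants the stored set that covers as much of a query as possible. Minwise hashing (minhash) [2], the usual tool for indexing sets, handles this poorly because it penalizes long records. Asymmetric minwise hashing (MH-ALSH), due to Shrivastava and Li [11], removes the penalty. This paper simplifies the proof of its guarantees.

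### 1.1 Resemblance, Containment, and Inner Products

We identify binary vectors with subsets of $\Omega=\{1,\dots,D\}$. For a record $x$ and a query $q$, write

$$f_x=|x|,\qquad f_q=|q|,\qquad a=|x\cap q|=x^Tq .$$

Minhash collides with probability equal to the resemblance $a/(f_x+f_q-a)$. To rank records by the containment $a/f_q$, or equivalently by the inner product $a$, the dependence on $f_x$ must be removed.

### 1.2 The Theorem of Shrivastava and Li

Suppose that records and queries have at most $M$ elements. The main result of [11] has three parts.

- **(A)** There is an asymmetric hash with collision probability exactly $a/(2M-a)$.
- **(B)** Such a hash can be evaluated on $x$ in $O(f_x)$ time, with no cost that grows with $M$.
- **(C)** For $0<S_0\le M$ and $0<c<1$, the $c$-approximate search problem with threshold $S_0$ on $n$ records can be solved with $O(n^{1+\rho})$ space and $O(n^\rho\log n)$ hash and overlap computations per query, where

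$$\rho=\rho_{\text{MH-ALSH}}=\frac{\log\frac{S_0}{2M-S_0}}{\log\frac{cS_0}{2M-cS_0}}<1. \tag{1}$$

### 1.3 What the Existing Proofs Require

In [11], padding both sets to size $M$ and applying Broder's identity gives (A). That step is already brief, but hashing a padded set takes time $\Theta(M)$. To obtain (A) and (B) together, the sets are replaced by the weighted vectors

$$[x;\,M-f_x;\,0]\qquad\text{and}\qquad[q;\,0;\,M-f_q], \tag{2}$$

and consistent weighted sampling [6, 7] is applied. Most of the work lies in this citation. Ioffe's sampler [6], for example, draws two Gamma variables and a uniform variable per coordinate and rounds log-weights to a random grid. Its output must then be proved both uniform and consistent.

The shortest alternative we know is to apply the $\mathcal P$-MinHash theorem of Moulton and Jiang [8, Theorem II.1] to (2). Its proof uses the law of the minimum of exponential variables with unequal rates, a rescaling, and an auxiliary vector for each common coordinate. It produces a double sum, which one then evaluates on (2).

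Christiani and Pagh [3] and Ahle and Knudsen [1] obtain exponents better than (1) with branching filters. Their analyses are longer and do not give (A).

### 1.4 Our Contributions

We compute an ordinary minhash and accept or reject it with one biased coin. Conditioned on the winning label, the collision probability is a product of three powers of that label, and the set sizes cancel in the exponent. This single calculation, equation (5), replaces the minhash identity, the padding, and the weighted sampling theorem. Part (B) is immediate from the definition. Part (C) follows by the standard argument of Indyk and Motwani [5], which we include in full.

The contribution is the proof, and we do not claim a new sampler. After a change of variables, our hash is the sampler of [8] applied to (2). Simulating the maximum of many uniform labels with one random number is a standard device, used for instance by Efraimidis and Spirakis [4]. Zhu et al. [12] mention in a footnote that they pad signatures instead of sets.

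Section 4 proves the comparison with signed random projections asserted in [11]. The same two exponents are compared by plots in [10, Section 4.5]. We are not aware of an earlier analytic proof.

## 2 Background

### 2.1 Approximate Search and Asymmetric LSH

**Definition 1** ([5]). Fix $S_0>0$, $0<c<1$ and $0<\delta<1$. A data structure solves *$c$-approximate search* if, for each query $q$ that has overlap at least $S_0$ with some record, it returns a record with overlap at least $cS_0$ with probability at least $1-\delta$.

**Definition 2** ([9]). A random pair of functions $(h_P,h_Q)$ is *$(S_0,cS_0,p_1,p_2)$-sensitive* if $\Pr[h_P(x)=h_Q(q)]$ is at least $p_1$ whenever $a\ge S_0$ and at most $p_2$ whenever $a\le cS_0$.

### 2.2 Minwise Hashing

Give each $i\in\Omega$ an independent label $U_i$, uniform on $(0,1)$. The labels are distinct almost surely. For a nonempty set $x$, let

$$h(x)=\arg\max_{i\in x}U_i,\qquad m(x)=\max_{i\in x}U_i .$$

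Sorting by decreasing label gives a uniformly random permutation, so $h$ is the usual minhash.

We use the same model as consistent weighted sampling. Ideal random values can be looked up in constant time and are not charged to the space. Real arithmetic, including $\log$ and $\exp$, has unit cost.

## 3 Asymmetric Minwise Hashing by Rejection

### 3.1 The Hash and Its Collision Probability

Fix an integer $M\ge1$. Draw two more independent uniform numbers $V_P,V_Q\in(0,1)$. For sets of size at most $M$, define

$$
h_P(x)=\begin{cases}h(x)&\text{if }V_P<m(x)^{M-f_x},\\ -1&\text{otherwise,}\end{cases}
\qquad
h_Q(q)=\begin{cases}h(q)&\text{if }V_Q<m(q)^{M-f_q},\\ -2&\text{otherwise.}\end{cases}
\tag{3}
$$

The values $-1$ and $-2$ mean rejection and never cause a collision. The empty set is always rejected.

**Theorem 1.** *For all $x,q\subseteq\Omega$ with $f_x,f_q\le M$,*

$$\Pr[h_P(x)=h_Q(q)]=\frac{a}{2M-a}. \tag{4}$$

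*Either hash can be evaluated on a set of size $f\ge1$ in $O(f)$ time, with no precomputation.*

**Proof.** A collision occurs exactly when some $i\in x\cap q$ has the largest label in $x\cup q$ and both tests in (3) pass. The $a$ choices of $i$ give disjoint events.

Fix $i$ and condition on $U_i=t$. The event for $i$ then says that the other $f_x+f_q-a-1$ labels in $x\cup q$ are below $t$, that $V_P<t^{M-f_x}$, and that $V_Q<t^{M-f_q}$. These conditions involve independent uniform variables, so

$$
\Pr[h_P(x)=h_Q(q)]
=a\int_0^1 t^{\,f_x+f_q-a-1}\;t^{\,M-f_x}\;t^{\,M-f_q}\,dt
=a\int_0^1 t^{\,2M-a-1}\,dt
=\frac{a}{2M-a}. \tag{5}
$$

Evaluating (3) takes a maximum of $f$ labels, one power and one comparison. ∎

This proves (A) and (B).

### 3.2 The Padded and One-Sided Schemes

The same integral covers the other forms of the result in [11].

*The padded scheme.* There, $x$ receives $M-f_x$ dummy elements and $q$ receives $M-f_q$ different ones, and minhash is applied to the enlarged sets. A collision can occur only at some $i\in x\cap q$. Given $U_i=t$, the two groups of dummies have all their labels below $t$ with probabilities $t^{M-f_x}$ and $t^{M-f_q}$. So (5) applies unchanged. Padding is thus a slow way of tossing the two coins in (3).

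*The one-sided scheme.* If the query is not tested, the third factor in (5) disappears. For $f_x\le M$ and a nonempty query of any size, this gives

$$\Pr[h_P(x)=h(q)]=\frac{a}{M+f_q-a}. \tag{6}$$

Dropping the second factor as well gives Broder's identity.

### 3.3 Sublinear Search

**Corollary 1.** *Let records and queries have size at most $M$, and let $0<S_0\le M$ and $0<c<1$. Then $(h_P,h_Q)$ is $(S_0,cS_0,p_1,p_2)$-sensitive with*

$$p_1=\frac{S_0}{2M-S_0},\qquad p_2=\frac{cS_0}{2M-cS_0}.$$

*For $n\ge2$ records and $\rho$ as in (1), $c$-approximate search can be solved with $O(n^{1+\rho})$ space beyond the records and $O(n^\rho\log n)$ hash and overlap computations per query. The constants depend only on $c$, $S_0/M$ and $\delta$.*

**Proof.** The right side of (4) is strictly increasing in $a$. This gives the sensitivity and $0<p_2<p_1\le1$, hence $\rho=\log p_1/\log p_2<1$.

Following [5], put $K=\lceil\log n/\log(1/p_2)\rceil$ and $L=\lceil2p_1^{-K}\rceil$. Then $p_2^K\le1/n$ and $L\le2n^\rho/p_1+1$. Build $L$ independent tables. In each one, the key of a record consists of $K$ independent copies of $h_P$, and an independent random function sends keys to $n$ buckets.

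A query computes its keys with the matching copies of $h_Q$ and scans its $L$ buckets. It returns the first record with overlap above $cS_0$, and gives up after $12L$ inspections. It therefore uses $KL$ hashes and at most $12L$ overlap computations. The tables take $O(nL)$ space.

A record with overlap at least $S_0$ misses all $L$ buckets with probability at most $(1-p_1^K)^L\le e^{-2}<1/6$. A record with overlap at most $cS_0$ lies in the query's bucket of a given table with probability at most $p_2^K+1/n\le2/n$. Such records appear at most $2L$ times in expectation, so by Markov's inequality they appear $12L$ or more times with probability at most $1/6$.

If neither bad event occurs, the query succeeds. The failure probability is thus below $1/3$, and $\lceil\log_3(1/\delta)\rceil$ independent copies reduce it to at most $\delta$. ∎

This proves (C).

## 4 Theoretical Comparisons

### 4.1 Comparison with Minhash

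Fix the query size $f_q$, and let $0<S_0\le\min(f_q,M)$. Since $a\le f_x\le M$, ordinary minhash has the guarantee $p_1=S_0/(M+f_q-S_0)$ and $p_2=cS_0/f_q$. By (6), the one-sided scheme has the same $p_1$ and the smaller value $p_2=cS_0/(M+f_q-cS_0)$. This recovers the improvement over minhash in [11].

### 4.2 Comparison with Signed Random Projections

The exponent used in [11] for asymmetric hashing by signed random projections is

$$\rho_{\text{Sign}}=\frac{\log\left(1-\frac1\pi\cos^{-1}(S_0/M)\right)}{\log\left(1-\frac1\pi\cos^{-1}(cS_0/M)\right)} .$$

**Theorem 2.** *If $0<S_0<M$ and $0<c<1$, then $\rho_{\text{MH-ALSH}}<\rho_{\text{Sign}}$.*

At $S_0=M$ both exponents are zero.

**Proof.** For $0\le\theta<\pi/2$, put

$$F(\theta)=\log\frac{2-\cos\theta}{\cos\theta},\qquad G(\theta)=-\log\left(1-\frac\theta\pi\right).$$

Define $0<\theta_1<\theta_2<\pi/2$ by $\cos\theta_1=S_0/M$ and $\cos\theta_2=cS_0/M$. The two exponents are $F(\theta_1)/F(\theta_2)$ and $G(\theta_1)/G(\theta_2)$. Both functions are positive on $(0,\pi/2)$, so it suffices to show that $F/G$ is strictly increasing there.

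On this interval, the ratio

$$w=\frac{F'}{G'}=\frac{2(\pi-\theta)\tan\theta}{2-\cos\theta}$$

is strictly increasing, because

$$(\log w)'=\frac{2}{\sin2\theta}-\frac1{\pi-\theta}-\frac{\sin\theta}{2-\cos\theta}>2-1-1=0 .$$

Since $F(0)=G(0)=0$ and $G'>0$, we get

$$F(\theta)=\int_0^\theta w(u)\,G'(u)\,du<w(\theta)\,G(\theta).$$

Multiplying by $G'(\theta)$ gives $FG'<F'G$, that is, $(F/G)'>0$. ∎

## 5 Conclusion

The bias of minhash against a record $x$ is the factor $t^{f_x}$ in its collision integral. For sets of size at most $M$, accepting the hash with probability $t^{M-f_x}$ turns this factor into $t^M$, which is the same for every set. This cancellation gives both the collision probability and the evaluation time of asymmetric minwise hashing, without any theory of weighted sampling.
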